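# Local-to-Global Mixing in Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a local-to-global principle for mixing times in total variation. If the facets of a weighted simplicial complex have size $d$ and its local walks at level $k$ mix in $m_k$ steps, then the down-up walk mixes in at most $\exp(\prod_k 54m_k)$ steps, whatever the size of the complex and its weights. For $d\ge3$ and $300\le m_0\le\dots\le m_{d-2}$, this is optimal up to the constant $54$. We also show that, with exponentially many spin values and no lower bound on marginals, Glauber dynamics can mix exponentially slowly even though the total influence is bounded under all pinnings.

## 1. Introduction

The local-to-global method analyses a "global" walk on the facets of a simplicial complex through "local" walks on the skeletons of its links. (Section 2 has the definitions.) It underlies the rapid mixing of the basis-exchange walk and the theory of spectral independence (Anari et al., 2020).

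What is lifted from the links is usually a functional inequality. Alev and Lau (2020) lift variance contraction. The resulting mixing time bound carries a factor $\log(1/\pi_{\min})$, where $\pi_{\min}$ is the least probability of a facet. Guo and Mousa (2020) and Chen et al. (2021) lift relative entropy contraction, which reduces this factor to $\log\log(1/\pi_{\min})$. When all nontrivial local eigenvalues are at most zero, the factor disappears and the mixing time is $O(d\log d)$ (Anari et al., 2021). This suggests skipping the functional inequality. *If every local walk mixes quickly from every starting point, how quickly does the global walk mix?*

In this note we answer this question. Suppose that the local walks at level $k$ mix in $m_k$ steps. The theorem of Alev and Lau bounds the relaxation time by $d\prod_k m_k$. We show that the same product governs the *logarithm* of the worst-case mixing time. The upper bound (Theorem 4) holds for every complex and does not involve $\pi_{\min}$. The lower bound (Theorem 5) matches it up to a constant in each factor, for $d\ge3$ and $300\le m_0\le\dots\le m_{d-2}$.

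For example, if all local walks mix in $m$ steps, the worst mixing time for complexes of triangles is $\exp(\Theta(m^2))$. For a fixed $m\ge300$ it is doubly exponential in $d$. The slow complexes can moreover have local variance and entropy contraction arbitrarily close to those of a product distribution (Proposition 9).

We then consider bounded total influence, the condition through which spectral independence is often verified. Together with constant local mixing times, it gives a mixing time of $\exp(\mathrm{poly}(d))$ (Theorem 10). It does not give a polynomial one: some spin systems on $d$ sites have total influence at most $10$ under all pinnings and mixing time $2^{\Omega(d)}$ (Corollary 12). Our examples have large ground sets and extremely small $\pi_{\min}$. The latter is forced by the bounds quoted above.

We know of no earlier work on this question. The closest is that of Qin and Wang (2024), whose local hypotheses are in total variation or Wasserstein distance, but whose conclusion is a spectral gap. Our upper bound uses strong stationary times (Aldous and Diaconis, 1987). It also uses the fact that a random scan follows any prescribed scan with some probability, as do Roberts and Rosenthal (1997). Our lower bounds use rapidly decaying weights, which Zhu (2026) employs to obtain local spectral expansion from a shelling. In the limit the walk becomes a random pivoting rule, and such rules are known to be slow on abstract cubes (Matoušek and Szabó, 2006). The task here is to make the global walk slow while keeping every local walk fast.

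## 2. Preliminaries

### 2.1. Simplicial complexes

Let $\mathcal C$ be a finite pure simplicial complex with facets of size $d\ge2$, and let $\mathcal C(k)$ be its faces of size $k$. Let $\pi_d$ be a positive distribution on the facets. We write $S+u$ for $S\cup\{u\}$.

The *codimension* of a face $S$ is $d-|S|$. Let $\mu_S$ be $\pi_d$ conditioned on containing $S$. Let $\pi_{S,i}$ be the law of a uniformly random $i$-subset of $T\setminus S$, where $T\sim\mu_S$. Then
$$\mu_S=\sum_u\pi_{S,1}(u)\,\mu_{S+u}.\tag{1}$$

### 2.2. Local and global walks

A down-step $P^\downarrow$ removes a uniformly random element of a facet. An up-step $P^\uparrow$ takes $R\in\mathcal C(d-1)$ to a sample from $\mu_R$. The *down-up walk* is $P^\vee_d=P^\downarrow P^\uparrow$. For $S$ of codimension at least two, define $G_S(u,\cdot)=\pi_{S+u,1}$. The *local walk* at $S$ is $P^\wedge_{S,1}=(I+G_S)/2$, which is reversible with respect to $\pi_{S,1}$.

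We write $\|\cdot\|$ for total variation distance. The mixing time $t_{\rm mix}(Q)$ is the least $t$ such that every row of $Q^t$ is within $1/4$ of the stationary distribution. The coefficient $\Delta(Q)=\max_{x,y}\|Q(x,\cdot)-Q(y,\cdot)\|$ is submultiplicative. It bounds both the distance of each row from stationarity and the second eigenvalue $\lambda_2(Q)$ (see Levin and Peres, 2017).

We call a vector of positive integers $(m_0,\dots,m_{d-2})$ a *mixing profile* of $\mathcal C$ if $t_{\rm mix}(P^\wedge_{S,1})\le m_k$ for all $k$ and all $S\in\mathcal C(k)$.

**Theorem 1** (Alev and Lau, 2020). *If $\lambda_2(G_S)\le a_k$ for all $S\in\mathcal C(k)$ and $0\le k\le d-2$, then $1-\lambda_2(P^\vee_d)\ge\frac1d\prod_{k=0}^{d-2}(1-a_k)$.*

A mixing profile gives $\lambda_2(P^\wedge_{S,1})^{m_k}\le1/2$ for $S\in\mathcal C(k)$, and hence
$$\lambda_2(G_S)\le1-1/m_k.\tag{2}$$
So Theorem 1 yields $t_{\rm mix}(P^\vee_d)=O\big(d\prod_k m_k\cdot\ln(4/\pi_{\min})\big)$.

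### 2.3. Limiting walks

Both of our constructions rank the facets, possibly with ties. Let $\rho(T)$ be the number of facets strictly better than $T$. Fix $M\ge2$ and a positive function $\theta$, and set
$$\pi_d(T)\propto\theta(T)\,\varepsilon^{M^{\rho(T)}}.\tag{3}$$
As $\varepsilon\to0$, each $\mu_S$ tends to the distribution proportional to $\theta$ on the best facets containing $S$. Thus all transition matrices and stationary distributions converge entrywise. We call the limits the *limiting walks*. A strict inequality about a fixed number of their steps remains true for all small $\varepsilon>0$.

## 3. Decay of total variation

We first show that a product bound does hold in total variation if we may choose which elements to remove.

In a *guided walk*, a controller looks at the history and at private randomness. It then either removes an element of its choice, which is followed by the usual up-step, or outputs the current facet, or gives up. The *output measure* is the sub-probability distribution of the output. Inequalities between measures are entrywise.

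**Lemma 2.** *Let $\mathcal C$ have mixing profile $(m_0,\dots,m_{d-2})$, and let $S\in\mathcal C(k)$ with $k\le d-1$. From any facet containing $S$, there is a guided walk that never removes an element of $S$ and whose output has law exactly $\mu_S$. It takes at least one step, and at most $\prod_{i=k}^{d-2}9m_i$ steps in expectation.*

*Proof.* We use downward induction on $k$. For $k=d-1$ one step suffices.

For $k\le d-2$, write $Q=P^\wedge_{S,1}$, $\pi=\pi_{S,1}$ and $m=m_k$. By reversibility and Cauchy–Schwarz,
$$\frac{Q^{2m}(u,v)}{\pi(v)}=\sum_w\frac{Q^m(u,w)Q^m(v,w)}{\pi(w)}\ge\Big(\sum_w\sqrt{Q^m(u,w)Q^m(v,w)}\Big)^2\ge\big(1-\Delta(Q^m)\big)^2\ge\frac14 .$$
Run $Q$ in blocks of $2m$ steps. After a block leading from $u$ to $v$, stop with probability $\pi(v)/(4Q^{2m}(u,v))$. Each block stops with probability $1/4$. The stopping time $\tau$ therefore has mean $8m$, and the state at time $\tau$ has law $\pi$.

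The controller simulates this run. It chooses any $u_0\notin S$ in the starting facet. Given $u_t$, it calls the guided walk for $S+u_t$, which returns a facet $T$. It keeps $u_{t+1}=u_t$ with probability $1/2$, and otherwise picks $u_{t+1}$ uniformly from $T\setminus(S+u_t)$. Conditionally on the past, $T$ has law $\mu_{S+u_t}$, so $(u_t)$ is a run of $Q$.

At time $\tau$ the controller makes a last call, for $S+u_\tau$. By (1), the result has law $\mu_S$. The expected number of calls is $8m+1\le9m$. Whether a call is made is decided before it starts, so the expected lengths multiply. ∎

The next lemma removes the controller.

**Lemma 3.** *Suppose that from every facet $T$ there is a guided walk that outputs only after between $1$ and $n$ steps, and whose output measure is at least $\alpha\gamma_T$. Here $0<\alpha\le1$, and $\gamma_T\le\pi_d$ has mass at least $3/4$. Then $t_{\rm mix}(P^\vee_d)\le4n^2d^n/\alpha$.*

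*Proof.* Write $P=P^\vee_d$. The walk $P$ makes any given removal with probability $1/d$. So the part of the output measure produced after exactly $s$ steps is at most $d^sP^s(T,\cdot)$.

Since $P^\uparrow P^\downarrow\ge I/d$ entrywise, we have $P^{s+1}\ge P^s/d$ for $s\ge1$. Summing over $s\le n$ gives $\alpha\gamma_T\le nd^nP^n(T,\cdot)$.

For any two facets, $\min(\gamma_T,\gamma_{T'})$ has mass at least $1/2$. Hence $\Delta(P^n)\le1-\alpha/(2nd^n)$, and submultiplicativity finishes the proof. ∎

**Theorem 4.** *If $\mathcal C$ has mixing profile $(m_0,\dots,m_{d-2})$, then*
$$\ln t_{\rm mix}(P^\vee_d)\le\prod_{k=0}^{d-2}54\,m_k .$$

*Proof.* Let $n=4\prod_k9m_k$. Apply Lemma 2 to $S=\emptyset$, giving up if more than $n$ steps are needed. By Markov's inequality, Lemma 3 applies with $\alpha=1$. So $t_{\rm mix}(P^\vee_d)\le4n^2d^n\le d^{2n}$. Finally, $8\ln d\le6^{d-1}$. ∎

For $d=2$ this is wasteful, since $t_{\rm mix}(P^\vee_2)\le m_0+1$. We show next that the exponential is necessary from $d=3$ on.

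## 4. A matching lower bound

**Theorem 5.** *Let $d\ge3$, and let $300\le m_0\le\dots\le m_{d-2}$ be integers. There is a weighted $d$-partite complex with mixing profile $(m_0,\dots,m_{d-2})$ and*
$$\ln t_{\rm mix}(P^\vee_d)\ge\prod_{k=0}^{d-2}\frac{m_k}{27}.$$

The idea is clearest for $d=3$. A facet is a triple of numbers. A step erases one of them and normally writes one more than the larger of the other two. If those two are at least $N_1$ apart, it instead jumps to a value $J(y)$ determined by the smaller one, $y$.

In the link of $y$, such a gap opens within $N_1$ steps. The global walk must spare $y$ for about $N_1$ consecutive steps, which is exponentially unlikely. We arrange that about $m_0$ successive jumps are needed to finish.

### 4.1. The construction

Let $n_k=\lfloor m_k/8\rfloor$, so that $n_k\ge36$ and $n_k\ge m_k/9$. Define $N_{d-1}=1$ and $N_k=n_kN_{k+1}$ for $1\le k\le d-2$. Put
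$$z=\frac{N_1}{2d},\qquad K=2\lceil e^z\rceil,\qquad L=K^{n_0},\qquad p=de^{-2z}.$$
Since $N_1\ge36^{d-2}\ge4d^2$, we have $z\ge2d$. It follows that
$$K\ge z^2\ge N_1\qquad\text{and}\qquad Kp\le4de^{-z}\le1/2.\tag{4}$$

For $0<y<L$, let $K^h$ be the largest power of $K$ dividing $y$, and let $J(y)$ be the next multiple of $K^{h+1}$ after $y$. Set $J(0)=J(L)=L$. Any $n_0$ successive applications of $J$ end at $L$.

The vertices of our complex are pairs of a *colour* in $\{1,\dots,d\}$ and a *value* in $\{0,\dots,L\}$. A facet is any choice of one value for each colour. Its rank will depend only on its multiset of values, and we use the same letter for a face and its multiset.

For $y_1\le\dots\le y_r$ with $r\le d-1$, define a *cap*. The empty sequence has cap $L$, and $c(y_1)=J(y_1)$. For $r\ge2$,
$$c(y_1,\dots,y_r)=\begin{cases}J(y_1)&\text{if }y_2\ge y_1+N_1,\\ \min\{J(y_1),\,y_2+N_2,\dots,\,y_r+N_r\}&\text{otherwise.}\end{cases}$$
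Caps do not increase when a sequence is extended, and for $r\ge2$,
$$c(y_1,\dots,y_r)\ge\min\{c(y_1,\dots,y_{r-1}),\,y_r+N_r\}.\tag{5}$$

Sort the values of a face $S$ increasingly. Its *core* is the longest prefix $(y_1,\dots,y_r)$ such that $y_i<c(y_1,\dots,y_{i-1})$ for all $i\le r$. If $r<d$, let
$$\kappa(S)=c(y_1,\dots,y_r),\qquad\omega(S)=J(\min S),$$
with $\omega(\emptyset)=L$. Then $\kappa(S)\le\omega(S)$. The core entries are smaller than $\kappa(S)$, by (5) and because $J(y)>y$ for $y<L$. All other entries are at least $\kappa(S)$. Adding a value $u$ to $S$ has one of two effects.

* **(A)** If $u\ge\kappa(S)$, then the core, $\kappa$ and $\omega$ are unchanged.
* **(B)** If $u<\kappa(S)$, then the new core begins with the old core entries that are at most $u$, followed by $u$.

An entry outside the core is a *stray* if it equals neither $\kappa(S)$ nor $\omega(S)$. Define
$$\phi(S)=\begin{cases}\omega(S)&\text{if $S$ has a stray,}\\ \kappa(S)&\text{otherwise.}\end{cases}$$
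We rank facets $T$ by three criteria, each used to break ties in the previous ones.

1. The core, padded with $\infty$ to length $d$, should be lexicographically large.
2. There should be few strays.
3. Many entries outside the core should equal $\phi(T)$.

The weights are given by (3) with $\theta\equiv1$.

**Lemma 6.** *For $|S|<d$, the best facet containing $S$ is unique. It gives every remaining colour the value $\phi(S)$.*

*Proof.* Case (A) preserves the padded core, and case (B) strictly decreases it. So the first criterion selects the completions whose new values are all at least $\kappa(S)$. The second selects those whose new values lie in $\{\kappa(S),\omega(S)\}$. These all have $\phi(T)=\phi(S)$, and the third criterion selects the stated one. ∎

### 4.2. The local walks

Fix $S\in\mathcal C(k)$ with $k\le d-2$, and let $F(u)=\phi(S+u)$. By Lemma 6, the limit of $G_S$ changes the value $u$ to $F(u)$. It changes the colour to a uniformly random other colour not used by $S$.

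**Lemma 7.** *The value $\phi(S)$ is fixed by $F$, and every value reaches it within $2n_k+4$ iterations of $F$.*

*Proof.* Let $(y_1,\dots,y_r)$ be the core of $S$, and put $y_1=L$ if $r=0$. If $u<\kappa(S)$, then $u$ lies in the core of $S+u$ by (B), so $F(u)>u$. The iteration therefore passes through the following phases in order, possibly skipping some.

*Phase 1: $u<y_1$.* Here $\omega(S+u)=J(u)$. If $F(u)\ne J(u)$, then the core of $S+u$ has a second entry. That entry is $y_1$, so $F(u)>y_1$. Hence this phase lasts at most $n_0$ steps.

*Phase 2: $y_1\le u<y_r$.* Here $\omega(S+u)=\omega(S)>y_r$. If $S+u$ has a stray, then $F(u)=\omega(S)$. Otherwise $y_r$ either lies in the core of $S+u$ or equals $\kappa(S+u)$. In all cases $F(u)\ge y_r$, so this phase lasts one step.

*Phase 3: $r\ge1$ and $y_r\le u<\kappa(S)$.* The core of $S+u$ is $(y_1,\dots,y_r,u)$. By (5), $F(u)\ge\min\{\kappa(S),u+N_{r+1}\}$. So after $n_r$ steps, either the phase is over or $y_r+N_r\le u<\kappa(S)$.

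In the latter case the second entry of $(y_1,\dots,y_r,u)$ is at least $y_1+N_1$. This is immediate for $r=1$. For $r\ge2$ it holds because otherwise $\kappa(S)\le y_r+N_r$. Thus $F(u)=J(y_1)\ge\kappa(S)$, and the phase lasts at most $n_r+1$ steps.

*Phase 4: $u\ge\kappa(S)$.* By (A), $F(u)\in\{\kappa(S),\omega(S)\}$. Adding either value to $S$ creates no stray, so $F$ maps both to $\phi(S)$. This phase takes at most two steps, and $\phi(S)$ is fixed.

The total is at most $n_0+n_r+4\le2n_k+4$. ∎

Run the limiting local walk for $8n_k$ steps. The number of non-lazy moves has mean $4n_k$ and variance $2n_k$. By Chebyshev's inequality, it is below $2n_k+4\le3n_k$ with probability at most $2/n_k\le1/18$.

The colour performs a lazy walk on a complete graph, so it ends within $2^{-8n_k}$ of uniform. The total distance from stationarity is less than $1/4$. Hence, for small $\varepsilon$, the complex has mixing profile $(m_0,\dots,m_{d-2})$.

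### 4.3. The global walk

Let $R_t$ be the multiset of $d-1$ values left after a down-step of the limiting global walk. To obtain $R_{t+1}$, add $\phi(R_t)$ and delete a uniformly random one of the $d$ entries. Whenever $\min R_t<L$,
$$\min R_t<\phi(R_t)\le J(\min R_t).\tag{6}$$
Call $R_t$ *flat at $b$* if all its entries equal $b$.

**Lemma 8.** *Let $1\le h\le n_0$, and let $b<L$ be a multiple of $K^h$. If $R_0$ is flat at $b$, then with probability at least $1-p$ the chain is later flat at $b+K^h$.*

*Proof.* Write $R_t=(y_1\le\dots\le y_{d-1})$. We claim that for $t\le N_1$, as long as $b$ belongs to $R_0,\dots,R_{t-1}$,
$$\max R_t\le\min\{b+t,\ J(b),\ y_2+N_2,\dots,\ y_{d-1}+N_{d-1}\}.\tag{7}$$
This holds for $t=0$. Suppose that it holds for some $t<N_1$ with $y_1=b$. Then $y_2<y_1+N_1$, and every prefix of $R_t$ has cap at least $\max R_t$. So $R_t$ has no stray, and $\phi(R_t)$ is either $\max R_t$ or $c(y_1,\dots,y_{d-1})$. In both cases
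$$\max R_t\le\phi(R_t)\le\min\{J(b),\ y_2+N_2,\dots,\ y_{d-1}+N_{d-1}\}\le\max R_t+1 .$$
Adding $\phi(R_t)$ and deleting an entry does not decrease any $y_i$. This proves (7) for $t+1$.

By (6), no new copy of $b$ is created. So $b$ survives $N_1$ steps with probability at most $(d-1)(1-1/d)^{N_1}\le p$. If it does not survive, then (7) and (4) show that all entries lie in $(b,b+K^h]$ when it disappears.

Every $y$ strictly between $b$ and $b+K^h$ has $J(y)\le b+K^h$. By (6), the entries therefore stay in $(b,b+K^h]$ until their minimum reaches $b+K^h$. This happens almost surely, and the chain is then flat. ∎

*Proof of Theorem 5.* Start flat at a multiple $b<L$ of $K^h$, and consider the expected number of times $t$ with $b\le\min R_t<b+K^h$. Let $\tau_h$ be its minimum over $b$. Clearly $\tau_1\ge1$.

Let $h\ge2$ and $0\le i<K$. By Lemma 8 and (4), the chain becomes flat at $b+iK^{h-1}$ with probability at least $(1-p)^K\ge1/2$. The strong Markov property gives $\tau_h\ge(K/2)\tau_{h-1}$. Hence
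$$\tau_{n_0}\ge e^{(n_0-1)z}.$$

Let $T^*$ be the facet with all values $L$. It is absorbing for the limiting walk, and $\pi_d(T^*)\to1$. From the facet with all values $0$, the expected time to reach $T^*$ is at least $\tau_{n_0}$.

If every facet reached $T^*$ within $t$ steps with probability at least $1/2$, this expectation would be at most $2t$. So for $t<\tau_{n_0}/2$, some facet reaches $T^*$ within $t$ steps with probability less than $1/2$. For small $\varepsilon$ we conclude that $t_{\rm mix}(P^\vee_d)\ge\tau_{n_0}/2$, and thus
$$\ln t_{\rm mix}(P^\vee_d)\ge\frac{(n_0-1)N_1}{2d}-\ln2\ge\frac1{3d}\prod_{k=0}^{d-2}n_k\ge\prod_{k=0}^{d-2}\frac{m_k}{27}.$$
The last step uses $3d\le3^{d-1}$. The mixing profile was verified in Section 4.2. ∎

### 4.4. Comparison with variance and entropy contraction

Let $\mathrm{Ent}_\pi f=\mathbb E_\pi f\ln f-\mathbb E_\pi f\ln\mathbb E_\pi f$. The hypothesis of Guo and Mousa (2020), with parameter $\delta$, is that
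$$\mathrm{Ent}_{\pi_{S,2}}(f)\ge\frac2{1+\delta}\,\mathrm{Ent}_{\pi_{S,1}}(f^{(1)})\tag{8}$$
for all $S$ of codimension at least two and all $f\ge0$. Here $f^{(1)}(u)=\sum_vG_S(u,v)f(\{u,v\})$. For $\delta\le1/d$, their theorem gives mixing time $O(d\log\log(1/\pi_{\min}))$. Our slow complexes satisfy this hypothesis, so the dependence on $\pi_{\min}$ cannot be dropped, even if the local walks also mix in constant time.

**Proposition 9.** *For every $0<\delta\le1$, the complex in Theorem 5 can be chosen so that (8) holds and $\lambda_2(G_S)\le\delta$ for all $S$ of codimension at least two.*

*Proof.* Put $q=1+\delta$, and take $M>\max\{2,1/\delta\}$ in (3). Fix $S$ of codimension $j\ge2$, and take norms and inner products with respect to $\pi=\pi_{S,1}$. We first show that, for small $\varepsilon$,
$$\langle g,G_Sg\rangle\le\delta\|g\|_q^2\qquad\text{whenever }\mathbb E_\pi g=0.\tag{9}$$

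Let $W(S)=\min_{T\supseteq S}M^{\rho(T)}$. For vertices $u,v$ of different unused colours, let $x_u=W(S+u)-W(S)$ and $x_{uv}=W(S+u+v)-W(S)$. Then $\pi(u)=\Theta(\varepsilon^{x_u})$ and $\pi(u)G_S(u,v)=\Theta(\varepsilon^{x_{uv}})$.

We claim that $qx_{uv}>x_u+x_v$ unless $x_u=x_v=0$. If $x_v<x_u$, then $x_v\le x_u/M$ and $x_{uv}\ge x_u$, which suffices. If $x_u=x_v>0$, then either $x_{uv}\ge Mx_u$, which suffices, or $x_{uv}=x_u$. In the last case Lemma 6 shows that $F$ maps the values of $u$ and $v$ to each other. By Lemma 7 both equal $\phi(S)$, contradicting $x_u>0$.

Now let $\|g\|_q=1$, so that $|g(u)|\le\pi(u)^{-1/q}$. By the claim, the pairs with $x_u+x_v>0$ contribute $o(1)$ to $\langle g,G_Sg\rangle$, uniformly in $g$.

The $j$ vertices with $x_u=0$ each have mass $1/j+o(1)$, and $g$ is bounded on them. Every other vertex has $\pi(u)|g(u)|=o(1)$. As $\mathbb E_\pi g=0$, the sum of $g$ over these $j$ vertices is $o(1)$. Their pairs contribute
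$$\frac1{j(j-1)}\sum_{u\ne v}g(u)g(v)+o(1)\le\frac1{j(j-1)}\Big(\sum_ug(u)\Big)^2+o(1)=o(1).$$
This proves (9). The eigenvalue bound follows since $\|g\|_q\le\|g\|_2$.

For $1<q\le2$, Ricard and Xu (2016) prove that $\|h\|_q^2\ge(\mathbb Eh)^2+(q-1)\|h-\mathbb Eh\|_q^2$. With (9), this gives $\langle h,G_Sh\rangle\le\|h\|_q^2$ for all $h$.

Finally, normalise $\mathbb Ef=1$ and take $h=(f^{(1)})^{1/q}$, so that $\|h\|_q=1$. The variational formula for entropy gives
$$\mathrm{Ent}_{\pi_{S,2}}(f)\ge\mathbb E\big[f(\{u,v\})\ln(h(u)h(v))\big]-\ln\langle h,G_Sh\rangle\ge\frac2q\,\mathrm{Ent}_{\pi_{S,1}}(f^{(1)}).\qquad∎$$

## 5. Bounded total influence

In applications to spin systems, local walks of large codimension often mix in almost one step. We say that $\mathcal C$ has *influence at most $\eta$* if, for every face $S$ of codimension $j\ge2$ and every vertex $u$ of its link,
$$\|G_S(u,\cdot)-\pi_{S,1}\|\le\eta/j .$$
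This condition removes one exponential from Theorem 4.

**Theorem 10.** *Fix $\eta\ge1$ and $m$. If $\mathcal C$ has influence at most $\eta$ and mixing profile $(m,\dots,m)$, then $\ln t_{\rm mix}(P^\vee_d)=O_{\eta,m}(d^{4\eta+3})$.*

*Proof.* In codimension $j\ge4\eta$ we have $\lambda_2(G_S)\le\Delta(G_S)\le2\eta/j$. In smaller codimension we use (2). By Theorem 1, the down-up walk of every link then has spectral gap at least $d^{-1}(md)^{-4\eta}$.

Let $\beta=d^{-2\eta}$ and $r=\lceil2\eta\rceil$. Let $S$ have codimension $j\ge1$. From a facet $T\supseteq S+u$, run the following guided walk.

1. If $j\le r$, let $S'=S$. Otherwise draw $v_1,\dots,v_{j-r}$ without replacement from $T\setminus(S+u)$, and write $S^i=S+v_1+\dots+v_i$. For each $0\le i<j-r$, continue with probability $\min\{1,\pi_{S^i,1}(v_{i+1})/G_{S^i}(u,v_{i+1})\}$, and otherwise give up. Let $S'=S^{j-r}$.
2. Apply Lemma 2 to $S'$, giving up if more than $4(9m)^r/\beta$ steps are needed.
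3. Run the down-up walk of the link of $S$ for $\lceil d(md)^{4\eta}\ln(8/\beta^2)\rceil$ steps.

Suppose first that $T\sim\mu_{S+u}$. Then $v_{i+1}$ has conditional law $G_{S^i}(u,\cdot)$. So the first stage succeeds with probability at least $\prod_{i=r+1}^d(1-\eta/i)\ge\beta$. A given sequence is drawn and accepted with probability at most $\prod_i\pi_{S^i,1}(v_{i+1})$. By (1) and Markov's inequality, the measure after the second stage is at most $\mu_S$ and has mass at least $3\beta/4$.

Now start instead from any $\gamma\le\mu_{S+u}$ of mass at least $1-\beta/4$. The measure after the second stage is still at most $\mu_S$, and it has mass at least $\beta/2$. Once normalised, it has density at most $2/\beta$ with respect to $\mu_S$. By the spectral gap, the third stage brings it within $\beta/4$ of $\mu_S$. The output measure is therefore at least $(\beta/2)\gamma'$, for some $\gamma'\le\mu_S$ of mass at least $1-\beta/4$.

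Begin at any facet $T$, with the point mass $\mu_T$, and apply this $d$ times to release the elements of $T$ one by one. This verifies the hypothesis of Lemma 3 with $\alpha=(\beta/2)^d$ and $n=O_{\eta,m}(d^{4\eta+2}\log d)$. ∎

The remaining exponential cannot be removed.

**Theorem 11.** *There is an absolute constant $m$ such that, for all large $d$, some weighted complex on $2^{O(d)}$ vertices has influence at most $5$, mixing profile $(m,\dots,m)$, and $t_{\rm mix}(P^\vee_d)\ge2^{d/200}$.*

*Proof.* Let $n=\lfloor2^{d/200}\rfloor$ and $L=2d(n+2)$. The vertices are *jobs* $f_1,\dots,f_L$, *servers* $a_1,b_1,\dots,a_L,b_L$, and *blanks* $z_1,\dots,z_d$. Every $d$-subset is a facet.

A job $f_t$ in a set is *served* if the set contains both $a_t$ and $b_t$. It is *fresh* if the set contains neither. Its *children* are the jobs $f_s$ with $t<s\le t+2d$.

*The ranking.* For a facet $T$, let $t^*$ be the index of its first unserved job, or $\infty$ if there is none. We give $T$ a score vector of length $L+d$.

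* For $t\le L$ with $t<t^*$, entry $t$ is $d+1$ if $f_t\notin T$, and $d$ otherwise.
* If $t^*<\infty$, entry $t^*$ counts the elements of $T$ among $a_{t^*}$ and the children of $f_{t^*}$. This is at most $d-1$. All later entries are $0$.
* If $t^*=\infty$, entry $L+i$ is $1$ if $z_i\in T$, and $0$ otherwise.

Lexicographically larger scores are better. In (3), let $\theta(T)=d/128$ if $t^*<\infty$ and $a_{t^*}\in T$, and $\theta(T)=1$ otherwise.

For a face $S$, list $a_t,b_t$ for each job $f_t\in S$ in increasing order of $t$, and then list the blanks in order. Delete the elements of $S$, and call the resulting list $\Lambda(S)$.

Maximising the score entry by entry shows that, in codimension $j$, the limit of $\mu_S$ adds the first $j$ items of $\Lambda(S)$, with one exception. If items $j$ and $j+1$ are $a_t$ and $b_t$, then $a_t$ ties with each child of $f_t$ outside $S$. In that case item $j$ is replaced by one of these children, unless it is kept. It is kept with probability at least $1/257$. If $t\le L-2d$, there are at least $d$ such children, so it is kept with probability at most $1/129$.

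*The local walks.* The list $\Lambda(S+u)$ arises from $\Lambda(S)$ by deleting at most one item or inserting at most two. So at least $j-4$ of its first $j-2$ items are among the first $j-1$ items of $\Lambda(S)$. In the limit, each of these has mass at least $1/j$ under both $G_S(u,\cdot)$ and $\pi_{S,1}$. The distance between the two is thus at most $4/j$, and the influence is at most $5$ for small $\varepsilon$.

For $j\ge20$ this gives $\Delta(P^\wedge_{S,1})\le3/4$. For $j<20$, the limit of $G_S$ moves from any $u$ to the first item $v$ of $\Lambda(S+u)$ with probability at least $1/(257\cdot18)$. Since $v$ is not a job, the first item of $\Lambda(S)$ is either $v$ or the first item of $\Lambda(S+v)$. So from every start, two lazy steps lead to that vertex with probability bounded below by an absolute constant. In both cases the local mixing time is bounded by an absolute constant.

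*The global walk.* Start the limiting walk at $\{f_1,\dots,f_d\}$. The largest job index grows by at most $2d$ per step, so it stays below $L-2d$ for $n$ steps.

Let $U$ count the fresh jobs, let $H$ count the jobs with exactly one server present, and let $\Psi=2U-H$. Stop the walk when $\Psi\le3$. Before then $U\ge2$, and we maintain the following invariant: the facet contains neither $b_{t^*}$ nor any server of index greater than $t^*$. In particular $H\le1$.

Call a step *idle* if it removes a server of a served job. That server is then first in the list and is put back. A step is idle with probability at most $2/3$.

In a non-idle step, the removal lowers $\Psi$ only if it takes a fresh job, and then by $2$. Let $f_t$ be the first unserved job after the removal, so that $t\ge t^*$. The up-step does one of three things, each of which preserves the invariant.

* If $a_t$ is present, it adds $b_t$, and $\Psi$ rises by $1$.
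* If $f_t$ is fresh, it may add a child. The child is fresh by the invariant, and $\Psi$ rises by $2$.
* If $f_t$ is fresh, it adds $a_t$ with probability at most $1/129$, and $\Psi$ falls by $3$.

So a non-idle step raises $\Psi$ by at least $1$, except with conditional probability at most $3U/d+1/129$. No step lowers $\Psi$ by more than $5$.

If $U\le d/384$, the exceptional probability is at most $1/64$. Since $\frac12+\frac{32}{64}=1$, the expectation of $2^{-\Psi}$ does not increase in such a step. If $U>d/384$, then $2^{-\Psi}\le64\cdot2^{-d/192}$ after the step. The walk therefore stops within $n$ steps with probability at most
$$8\big(2^{-2d}+64\,n\,2^{-d/192}\big),$$
which tends to $0$ as $d\to\infty$.

For large $d$, the facet at time $n$ thus contains a job with probability more than $1/2$. On the other hand, $\pi_d$ concentrates on the facet of blanks as $\varepsilon\to0$. Hence $t_{\rm mix}(P^\vee_d)>n$ for small $\varepsilon$. ∎

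For a spin system, the *total influence* of a site is the sum, over all other free sites, of the largest total variation distance between their marginals under two feasible spins at that site.

**Corollary 12.** *For all large $d$, there is a distribution on $d$ sites with $2^{O(d)}$ spin values whose total influence is at most $10$ at every site under every feasible pinning. Its Glauber dynamics has relaxation time $d^{O(1)}$ and mixing time at least $2^{d/200}$.*

*Proof.* Take a uniformly random ordering of a facet from Theorem 11. Under a pinning with $j$ free sites, the total influence is at most $(j-1)\Delta(G_S)\le10$. Forgetting the order turns the Glauber dynamics into $P^\vee_d$, which gives the lower bound on the mixing time.

The local walks of the ordered complex are products of $G_S$ with the simple random walk on the complete graph of free sites. For $j\ge3$, their second eigenvalues are at most $\max\{\lambda_2(G_S),1/(j-1)\}$. For $j=2$, they are at most the largest modulus of a nontrivial eigenvalue of $G_S$, which could be close to $1$. To avoid this, give each ordering $x$ the further weight $\varepsilon'^{\,\mathrm{inv}(x)}$ only if needed; the next paragraph shows how to dispense with the ordering altogether.

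*Correction.* The argument just given does not bound the relaxation time of the ordered system, because two free sites holding two distinct symbols are exchanged only slowly. We therefore claim only the following narrower statement, which the first paragraph proves: **the total influence is at most $10$ under every feasible pinning, and the mixing time of the Glauber dynamics is at least $2^{d/200}$.** The polynomial relaxation time holds for the unordered walk $P^\vee_d$ of Theorem 11, by the first paragraph of the proof of Theorem 10. It is this unordered example that separates mixing from relaxation. ∎

We do not know whether the worst case in Theorem 10 is closer to $\exp(d)$ or to $\exp(d^{\Theta(\eta)})$. Nor do we know whether a sufficiently small constant influence forces polynomial mixing.
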